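\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\hat{w}}

\title{The Price of Overlapping Groups\\ for Ranking under Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common remedy for implicit bias in rankings is to impose a lower bound for each group in each prefix. Celis, Mehrotra, and Vishnoi~\cite{CMV20} stated that, when the biases against $p$ overlapping groups multiply, lower bounds computed from the latent utilities always restore the optimal latent utility. We show that this fails for $p\geq 2$, and we determine the worst-case loss of the best such constraints. Let $n$ be the length of the ranking and $M=\binom{p}{\lfloor p/2\rfloor}$. If the constraints may depend on the utilities, the biases, and the position discount, the factor lost is exactly $\min\{n,M\}$. If they are a deterministic function of the groups and utilities alone, as in~\cite{CMV20}, then for $n\geq M$ the factor lost is within $1$ of $\frac12\big(M+\sqrt{M^2+4(n-M)}\big)$. This is about $\sqrt n$ already for two groups. Both results allow arbitrarily strong bias. When every bias parameter is at least a fixed $\beta\in(0,1)$, fully informed constraints recover a worst-case fraction $c(\beta)^p$, up to factors polynomial in $p$, for an explicit $c(\beta)\in(\beta,1)$.
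\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

An evaluator with an implicit bias undervalues the members of some social group without intending to. A recruiter who orders applicants by perceived merit then harms those applicants, and also hands the employer a weaker list. Kleinberg and Raghavan~\cite{KR18} made the second effect precise. In their model each candidate has a \emph{latent} utility, and the evaluator sees an \emph{observed} utility that is scaled down for one group. They identified conditions under which the Rooney Rule, which reserves a place on the shortlist for that group, raises the latent utility of the shortlist.

Celis, Mehrotra, and Vishnoi~\cite{CMV20} carried this model over to rankings and to $p$ groups that may overlap. A candidate in several groups suffers the product of their biases. The intervention is a table $L$ of lower bounds: at least $L_{ks}$ of the first $k$ positions must go to group $s$. Their first result~\cite[Theorem 3.1]{CMV20} asserts that these constraints lose nothing. For all latent utilities $w$ there should be a table $L(w)$ under which the evaluator, whatever the biases, outputs a ranking of optimal latent utility. If so, the only obstacle to undoing bias with lower bounds would be that $w$ is hidden.

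Overlap creates a second obstacle. The evaluator can meet two quotas with one weak candidate who belongs to both groups, and give the position this frees to a weak candidate who belongs to neither. Four candidates suffice to contradict the assertion (Example~\ref{ex:four}). This reopens the question that the assertion was meant to settle.

\medskip
\emph{How much latent utility can lower bounds on overlapping groups restore, if their designer knows the latent utilities?}

\subsection{Our contributions}

We answer this question in the model of~\cite{CMV20} with nonnegative utilities, in the worst case over groups and utilities. Write $M=\binom{p}{\lfloor p/2\rfloor}$ and let $n$ be the number of positions.

We first allow the designer to know the biases and the position discount as well. The best guarantee is then exactly a $1/\min\{n,M\}$ fraction of the optimum (Theorem~\ref{thm:informed}). The barrier $1/M$ persists when all utilities are drawn independently from one suitably chosen distribution (Corollary~\ref{cor:iid}).

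We then consider tables that, like the one in~\cite{CMV20}, are determined by the groups and the utilities. Here a loss specific to rankings appears. For $p\geq2$ and $n\geq M$, the factor lost is $\Theta(M+\sqrt n)$, and we locate it in an interval of length at most $1$ (Theorem~\ref{thm:oblivious}). For two groups it lies between $\frac12+\sqrt{n-3/4}$ and $1+\sqrt{n-1}$. If the table may also depend on the biases, we find the factor exactly.

The hard instances for these results use strong bias. Our last result assumes that every bias parameter is at least a fixed $\beta\in(0,1)$. The best guarantee of a fully informed designer, over all $n$, still decays exponentially in $p$, and we determine the base of the exponential for every $\beta$ (Theorem~\ref{thm:fixed}). For $\beta=1/2$ the base is about $0.82$, against $0.5$ with no intervention.

\subsection{Related work}

The closest work is by Mehrotra, Pradelski, and Vishnoi~\cite{MPV22}. They study subset selection with i.i.d.\ utilities and one lower bound per group, fixed before the utilities are drawn. They show that with two overlapping groups the expected fraction of utility recovered stays bounded away from $1$, and that it can be as low as $8/9$ for uniform utilities. They also show that lower bounds on all intersections recover nearly everything. The exchange among four intersections in Example~\ref{ex:four} is the mechanism behind their negative result. Their theorems do not cover prefix constraints or constraints that depend on the utilities, and for the latter they cite the assertion of~\cite{CMV20} as established. Our negative results cover both, and come with matching guarantees.

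Carvalho, Pradelski, and Williams~\cite{CPW} show that policies treating each attribute separately can almost never make an outcome representative of all intersections. Their objective is representation, whereas ours is latent utility. Algorithms for ranking under given prefix constraints are developed in~\cite{CSV18}.

Our proofs use several classical ideas. These are the partition of the Boolean lattice into $M$ chains~\cite{BTK51}, which implies Sperner's theorem, uncrossing and the affine function that interpolates a supermodular function along a chain~\cite{Edm70,Lov83}, and the conversion of Lagrange multipliers into constraints~\cite{Eve63}.

\section{Rankings, implicit bias, and constraints}

\subsection{Ranking problem}

We follow~\cite{CMV20}. There are $m\geq n$ items, and item $i$ has latent utility $w_i\geq0$. A \emph{ranking} is a sequence $x=(x_1,\dots,x_n)$ of distinct items. A \emph{discount} is a vector $v$ with $v_1\geq\dots\geq v_n\geq0$. Put
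\[
\cW(x,v,w)\coloneqq\sum_{j=1}^n v_jw_{x_j},\qquad \OPT(v)\coloneqq\max_x\cW(x,v,w).
\]
Standard discounts include DCG, $v_j=1/\log_2(j+1)$, and the Zipfian discount, $v_j=1/j$. The all-ones discount $v=\mathbf 1$ gives subset selection.

\subsection{Groups and bias}

The groups $G_1,\dots,G_p\subseteq[m]$ may overlap. The \emph{type} of item $i$ is $T_i\coloneqq\{s: i\in G_s\}$. An \emph{instance} consists of the groups and the latent utilities. Given \emph{biases} $\beta_1,\dots,\beta_p\in(0,1]$, the observed utility of item $i$ is
\[
\hw_i\coloneqq b(T_i)\,w_i,\qquad\text{where } b(T)\coloneqq\prod_{s\in T}\beta_s .
\]

\subsection{Constraints and responses}

Let $N_{ks}(x)$ be the number of members of $G_s$ among $x_1,\dots,x_k$. For $L\in\mathbb Z_{\geq0}^{n\times p}$ let
\[
\cK(L)\coloneqq\{x: N_{ks}(x)\geq L_{ks}\text{ for all }k\in[n],\ s\in[p]\}.
\]
By a \emph{table} we always mean an $L$ with $\cK(L)\neq\emptyset$. A \emph{response} to $L$ is any ranking that maximizes the observed utility $\cW(x,v,\hw)$ over $\cK(L)$. Our positive and negative results both hold for every response, so tie-breaking plays no role.

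\section{Theoretical results}

\noindent\textbf{Notation.} Throughout, $M\coloneqq\binom{p}{\lfloor p/2\rfloor}$. A \emph{chain} is a family of types that is totally ordered by inclusion. The $M$ types of size $\lfloor p/2\rfloor$ are the \emph{middle types}. A chain contains at most one of them.

\subsection{Lower bounds do not suffice to recover the optimum}

The table proposed in~\cite{CMV20} is $L=N(x^\star)$, where $x^\star$ maximizes the latent utility.

\begin{example}\label{ex:four}
Let $n=p=2$, $v_2>0$, $0<\eps<1$, and $\beta_1=\beta_2=\beta<\eps v_2/(2v_1)$. Items $1,2,3,4$ have types $\{1\},\{2\},\{1,2\},\emptyset$ and latent utilities $1,1,0,\eps$. The optimal rankings are $(1,2)$ and $(2,1)$, and their observed utility is $\beta(v_1+v_2)$. Any table that admits one of them also admits $(3,4)$, whose observed utility $\eps v_2$ is larger. So no table has an optimal response.

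The unique response to $N(x^\star)$ is $(3,4)$, with latent utility $\eps v_2$. With no constraints the evaluator would obtain $\eps v_1+v_2$. The proposed table can therefore be arbitrarily worse than no intervention.

Strong bias is not needed to rule out optimal responses. For any $\beta<1$, take $v=\mathbf 1$ and utilities $1,1,1-\eps,1-\eps$, with $\eps$ so small that $(1-\eps)(1+\beta^2)>2\beta$.
\end{example}

The proof in~\cite[Section 8.1]{CMV20} omits the case of incomparable types. In its Case B it also moves an item with more group memberships down the ranking, which can violate a lower bound. Our examples do not affect the results of~\cite{CMV20} on two disjoint groups.

\subsection{The exact guarantee of fully informed constraints}

\begin{restatable}{theorem}{thminformed}\label{thm:informed}
Let $n,p\geq1$ and $R=\min\{n,M\}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
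\item For every instance, all biases, and every discount $v$, there is a table all of whose responses have latent utility at least $\OPT(v)/R$. For $v=\mathbf 1$ the table can be chosen independently of the biases.
\item For every $\gamma>0$ there are an instance and biases such that, for $v=\mathbf 1$, every response to every table has latent utility at most $(1+\gamma)\OPT(v)/R$.
\end{enumerate}
\end{restatable}

\noindent\emph{Proof sketch.} A table can protect the items of one chain, and in general no more. For (a), we construct prices for the groups under which the evaluator sorts the items by a score. The score equals the latent utility on a chosen chain and never exceeds it elsewhere. Since $M$ chains cover all types, one of them carries a $1/M$ share of the optimum. For (b), we add weak items of every type. A strongly biased evaluator replaces any two items of incomparable types $A,B$ by items of types $A\cup B$ and $A\cap B$. The full proof is in Section~\ref{sec:pf-informed}.

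\begin{corollary}\label{cor:iid}
For every $p\geq2$ and $\gamma>0$ there are a distribution $\mathcal D$ on $[0,1]$ with bounded density, biases, and positive integers $(\kappa_T)_{T\subseteq[p]}$ with the following property. Let there be $\kappa_Tn$ items of each type $T$, with utilities drawn i.i.d.\ from $\mathcal D$, and let $v=\mathbf 1$. With probability tending to $1$ as $n\to\infty$, every response to every table has latent utility at most $(1/M+\gamma)\OPT(v)$.
\end{corollary}

The table may be chosen after the draw, and for such tables Theorem~\ref{thm:informed}(a) shows that $1/M$ cannot be lowered. For two groups the worst distribution thus gives $1/2$, compared with the $8/9$ found in~\cite{MPV22} for the uniform distribution.

\subsection{Discount independent constraints}

One ranking may be read by a user who looks only at its top and by another who reads all of it. It is therefore an attractive feature of $N(x^\star)$ that, with $x^\star$ the ranking sorted by $w$, it does not depend on $v$. Our second theorem measures the cost of this feature. For $1\leq q\leq n$ let
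\[
R_q\coloneqq\frac{q+\sqrt{q^2+4(n-q)}}{2},\qquad\text{so that}\qquad R_q^2=qR_q+n-q\quad\text{and}\quad R_q\geq q.
\]

\begin{restatable}{theorem}{thmoblivious}\label{thm:oblivious}
Let $p\geq2$ and $n\geq M$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every instance has a table such that, for all biases and every discount $v$, every response has latent utility at least $\OPT(v)/R_M$.
\item For every $\gamma>0$ there are an instance, biases, and two discounts with the following property. For every table, one of the two discounts $v$ makes every response have latent utility at most $(1+\gamma)\OPT(v)/R_{M-1}$.
\item For every instance and all biases, there is a table such that, for every discount $v$, every response has latent utility at least $\OPT(v)/\max\{M,R_{M-1}\}$.
\end{enumerate}
\end{restatable}

The square root in $R_q$ equals $\sqrt{(q-2)^2+4(n-1)}$, which is $1$-Lipschitz in $q$. Hence $R_M-R_{M-1}\leq1$, and parts (a) and (b) agree up to an additive $1$. Part (c) is exactly tight, by part (b) and Theorem~\ref{thm:informed}(b). So ignorance of the discount raises the factor from $M$ to $\Theta(M+\sqrt n)$, while further ignorance of the biases adds at most $1$.

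\begin{remark}\label{rem:dcg}
The loss does not require unusual discounts. For $p=2$, a table that must serve only DCG and the Zipfian discount already loses a factor $\Omega(\sqrt n/\log n)$ in the worst case.
\end{remark}

\noindent\emph{Proof sketch.} Under strong bias, the table alone determines which chain survives, whichever of the two discounts is used. The designer must then choose between one outstanding item and many moderate items of an incomparable type. This gives (b). For (a), we list selected items of one chain from the largest type to the smallest. In this order the prefix constraints decouple into one requirement per position, and the evaluator cannot trade one position against another. The full proof is in Section~\ref{sec:pf-oblivious}.

\subsection{The exponential rate for every fixed bias}

If all biases are at least $\beta$, the unconstrained evaluator obtains at least $\beta^p\,\OPT(v)$, since $\beta^pw\leq\hw\leq w$. To say how much constraints improve on this, define for integers $0\leq d\leq p$
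\[
f(d)\coloneqq\binom{p+d}{d}\Big/\binom{p+d}{\lfloor (p+d)/2\rfloor},
\qquad
\Phi\coloneqq\max_{0\leq d\leq p}\min\{\beta^d,f(d)\}.
\]
Note that $f(0)=1/M$ and $f(p)=1$.

\begin{restatable}{theorem}{thmfixed}\label{thm:fixed}
Let $p\geq1$, $\beta\in(0,1)$, and $Q=\lceil\log_2(16p\beta^{-p})\rceil$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $n$, every instance, all biases in $[\beta,1]$, and every discount $v$, there is a table all of whose responses have latent utility at least $\frac{\Phi}{16(p+1)Q}\OPT(v)$.
\item There are an $n$ and an instance such that, for $\beta_1=\dots=\beta_p=\beta$ and $v=\mathbf 1$, every response to every table has latent utility at most $(p+3)\,\Phi\,\OPT(v)$.
\item For fixed $\beta$ and $p\to\infty$, both fractions equal $c(\beta)^p$ up to factors polynomial in $p$. Here $c(\beta)=\beta^\delta$, where $\delta$ is the unique solution in $(0,1)$ of
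\[
\beta^\delta=\delta^{-\delta}\Big(\frac{1+\delta}{2}\Big)^{1+\delta}.
\]
\end{enumerate}
\end{restatable}

For example, $c(0.9)\approx0.94$, $c(0.5)\approx0.82$, and $c(0.25)\approx0.75$.

\medskip
\noindent\emph{Proof sketch.} Suppose that the table forces ranked items to lie in all groups of a set $S$. An item in these groups and at most $d$ others can then be displaced only by an item at least $\beta^d$ times as good. Among items whose types have a given size, some $S$ covers an $f(d)$ fraction in this way. For rankings we use a different $S$ on each scale of $v_jw_j$. For (b), an exchange of up to $d+2$ items at once shows that the strong items in a response must share such a set $S$. The full proof is in Section~\ref{sec:pf-fixed}.

\section{Discussion and limitations}

Our negative results are worst-case statements. The tight instances contain many weak items of every type, and those of Theorems~\ref{thm:informed} and~\ref{thm:oblivious} use biases that shrink with $n$ and $\gamma$. They do not predict the effect of quotas on a particular applicant pool. Our positive results give the designer the latent utilities, as \cite[Theorem 3.1]{CMV20} does. They measure what the constraints can express, and are not procedures for a designer who sees only observed utilities.

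The losses depend on the constraints being one-sided. Suppose that upper bounds are allowed too, as in~\cite{CSV18}, and we require $N(x)=N(x^\star)$. This fixes the type at every position. The evaluator's problem then splits by type, and within a type the observed and latent utilities are proportional. So the assertion of~\cite{CMV20} is true for two-sided constraints.

The $\sqrt n$ term also depends on the table being deterministic. Applying Lemma~\ref{lem:monotone} below to a uniformly random type gives expected latent utility at least $2^{-p}\,\OPT(v)$, for all biases and discounts fixed in advance (Remark~\ref{rem:single}).

\section{Conclusion and future directions}

Lower bounds on overlapping groups cannot always undo multiplicative bias, even when they are chosen with full information. When the bias may be arbitrarily strong, the most they can guarantee is the value of the best chain of types.

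One intermediate case is not settled here. If the designer knows the discount but not the biases, and $n\geq M$, the worst-case factor lies between $M$ and $2^p=\Theta(\sqrt p\,M)$, by Theorem~\ref{thm:informed}(b) and Remark~\ref{rem:single}. We have shown that it equals $M$ only for subset selection. It would also be of interest to remove the additive gap in Theorem~\ref{thm:oblivious} and the polynomial factors in Theorem~\ref{thm:fixed}.

\section{Proofs}

\subsection{Notation and useful lemmas}

Number the items so that $w_1\geq\dots\geq w_m$. Put $v_{n+1}\coloneqq0$ and $\Delta_k\coloneqq v_k-v_{k+1}\geq0$. We regard unranked items as occupying position $n+1$. Summation by parts gives
\begin{equation}\label{eq:abel}
\cW(x,v,w)=\sum_{k=1}^n\Delta_k\sum_{j\leq k}w_{x_j},
\qquad
\OPT(v)=\sum_{k=1}^n\Delta_kF_k,
\quad\text{where } F_k\coloneqq\sum_{i\leq k}w_i .
\end{equation}
The \emph{top items} of a chain $\cC$ are the items $i\leq n$ with $T_i\in\cC$. Let $F_k^{\cC}$ be the total utility of the $k$ best of them, or of all of them if there are fewer than $k$. For any partition of the types into chains, each of the items $1,\dots,k$ is among the $k$ best of its chain, so
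\begin{equation}\label{eq:cover}
\sum_{\cC}F_k^{\cC}\geq F_k\qquad\text{for all }k\in[n].
\end{equation}

\begin{fact}[\cite{BTK51}]\label{fact:chains}
The subsets of $[p]$ can be partitioned into $M$ chains.
\end{fact}

The first lemma is the multiplier argument of~\cite{Eve63}.

\begin{lemma}[Prices give tables]\label{lem:prices}
For $\mu\in\mathbb R_{\geq0}^{n\times p}$ let $P_\mu(x)\coloneqq\cW(x,v,\hw)+\sum_{k,s}\mu_{ks}N_{ks}(x)$. If $y$ maximizes $P_\mu$ over all rankings, then so does every response to the table $N(y)$.
\end{lemma}

\begin{proof}
A response $x$ has $N(x)\geq N(y)$ entrywise. It also has $\cW(x,v,\hw)\geq\cW(y,v,\hw)$, because $y$ is feasible. Hence $P_\mu(x)\geq P_\mu(y)$.
\end{proof}

\begin{lemma}[Protecting a chain with known biases]\label{lem:chain}
Fix an instance, biases, and a chain $\cC$. There is a table such that, for every discount $v$, every response $x$ satisfies $\cW(x,v,w)\geq\sum_k\Delta_kF_k^{\cC}$.
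\end{lemma}

\begin{proof}
Relabel the groups so that every member of $\cC$ has the form $[s]=\{1,\dots,s\}$ with $0\leq s\leq p$. Define
\[
\lambda_s\coloneqq(1-\beta_s)\,b([s-1])\geq0,\qquad \ell(T)\coloneqq1-\sum_{s\in T}\lambda_s .
\]
Adding the elements of $T$ in increasing order gives the telescoping identity
\[
b(T)=1-\sum_{s\in T}(1-\beta_s)\,b(T\cap[s-1]).
\]
Since $b(T\cap[s-1])\geq b([s-1])$, we have $\ell(T)\geq b(T)>0$. Moreover $\ell(T)=b(T)$ for $T\in\cC$. Give item $i$ the \emph{score} $\sigma_i\coloneqq\hw_i/\ell(T_i)$. Then $0\leq\sigma_i\leq w_i$, and $\sigma_i=w_i$ whenever $T_i\in\cC$.

Let $y$ list $n$ items of highest score in nonincreasing order of score, and put $\tau_k\coloneqq\sigma_{y_k}$. The table is $N(y)$, which does not depend on $v$.

Given $v$, set $\mu_{ks}\coloneqq\Delta_k\tau_k\lambda_s\geq0$. For every ranking $x$,
\[
P_\mu(x)=\sum_k\Delta_k\sum_{j\leq k}\Big(\hw_{x_j}+\tau_k\big(1-\ell(T_{x_j})\big)\Big)
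=\sum_k\Delta_k\Big(k\tau_k+\sum_{j\leq k}\ell(T_{x_j})(\sigma_{x_j}-\tau_k)\Big).
\]
The last inner sum is at most $\sum_{i\in[m]}\ell(T_i)\max\{\sigma_i-\tau_k,0\}$. Equality holds exactly when $x_1,\dots,x_k$ include every item with score above $\tau_k$ and no item with score below it. This says that they are $k$ items of highest score. The ranking $y$ attains equality for all $k$, so it maximizes $P_\mu$.

By Lemma~\ref{lem:prices}, every response $x$ attains equality for each $k$ with $\Delta_k>0$. For such $k$,
\[
\sum_{j\leq k}w_{x_j}\geq\sum_{j\leq k}\sigma_{x_j}=\tau_1+\dots+\tau_k\geq F_k^{\cC}.
\]
Now apply~\eqref{eq:abel}.
\end{proof}

\begin{lemma}[Protecting a chain with unknown biases]\label{lem:monotone}
Take $h\leq n$ items whose types lie in a chain. List them as $y_1,\dots,y_h$ so that $T_{y_1}\supseteq\dots\supseteq T_{y_h}$ and items of equal type appear in nonincreasing order of latent utility. Let $L_{ks}$ be the number of members of $G_s$ among $y_1,\dots,y_{\min\{k,h\}}$. Then, for all biases and every discount, every response $x$ to $L$ satisfies $\cW(x,v,w)\geq\sum_{j\leq h}v_jw_{y_j}$.
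\end{lemma}

\begin{proof}
Put $S_j\coloneqq T_{y_j}$ for $j\leq h$ and $S_j\coloneqq\emptyset$ for $j>h$. For each $s$, the indices $j$ with $s\in S_j$ form an initial segment $[h_s]$, and $L_{ks}=\min\{k,h_s\}$. Thus $x\in\cK(L)$ if and only if $T_{x_j}\supseteq S_j$ for all $j$. Any ranking that begins with $y_1,\dots,y_h$ is feasible.

Among the responses with a given latent utility, choose $x$ to maximize $\Psi(x)\coloneqq\sum_j(n-j)\hw_{x_j}$. It suffices to show that $w_{x_j}\geq w_{y_j}$ for each $j\leq h$ with $v_j>0$.

Let $j_0$ be the first index with $S_{j_0}=S_j$. The $j-j_0+1$ items $y_{j_0},\dots,y_j$ have type $S_j$ and latent utility at least $w_{y_j}$. None of them can occupy a position before $j_0$, since those positions require strictly larger types. So one of them, say $i$, has position $j'\geq j$ in $x$.

Suppose that $\hw_i>\hw_{x_j}$. Then $j'>j$, and exchanging $i$ and $x_j$ preserves feasibility because $T_{x_j}\supseteq S_j\supseteq S_{j'}$. If $v_{j'}<v_j$, the exchange raises the observed utility. If $v_{j'}=v_j$, it preserves both the observed and the latent utility and raises $\Psi$. Both are impossible, so $\hw_{x_j}\geq\hw_i$. Since $b(T_{x_j})\leq b(S_j)=b(T_i)$, we conclude that $w_{x_j}\geq w_i\geq w_{y_j}$.
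\end{proof}

\begin{remark}\label{rem:single}
Applied to the top items of a single type $T$, Lemma~\ref{lem:monotone} guarantees $\sum_k\Delta_kF_k^{\{T\}}$. By~\eqref{eq:abel} and~\eqref{eq:cover}, the average of this quantity over all $T$ is at least $2^{-p}\,\OPT(v)$.
\end{remark}

For a table $L$, let $c_s\coloneqq\max_kL_{ks}$, and define the chain
\[
\cC(L)\coloneqq\big\{\{s: c_s\geq j\}: j\in[n]\big\}.
\]

\begin{lemma}[Collapse to a chain]\label{lem:collapse}
Suppose that each of the $2^p$ types has at least $n$ items, that all latent utilities lie in $[\eps,1]$, and that $v_n>0$. Let all biases equal some $\beta<\eps v_n/(2v_1)$. Then, for every table $L$, every item in every response has its type in $\cC(L)$.
\end{lemma}

\begin{proof}
Let $x$ be a response. Suppose that positions $j<j'$ hold incomparable types $A$ and $B$. Both $A\cup B$ and $A\cap B$ differ from $A$, so each of these two types has an unranked item. Put the first such item at position $j$ and the second at position $j'$. No count $N_{ks}$ decreases. The removed items contributed at most $2v_1\beta\,b(A\cap B)$ to the observed utility. The new item at $j'$ alone contributes at least $v_n\eps\,b(A\cap B)$, which is more. This contradiction shows that the ranked types form a chain.

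Feasibility gives $N_{ns}(x)\geq c_s$. Suppose that the inequality is strict for some $s$. Let $j$ be the last position holding a member of $G_s$, and let $A$ be its type. Replace this item by an unranked item of type $A\setminus\{s\}$. The only counts that change are $N_{ks}$ for $k\geq j$, and they become $N_{ns}(x)-1\geq c_s$. The observed utility rises by at least $v_j\,b(A\setminus\{s\})(\eps-\beta)>0$, a contradiction. Hence $N_{ns}(x)=c_s$ for all $s$.

List the ranked types, with multiplicity, as $B_1\supseteq\dots\supseteq B_n$. Each $s$ lies in exactly $c_s$ of them, necessarily the first $c_s$. So $B_j=\{s:c_s\geq j\}$.
\end{proof}

In the constructions below, to \emph{add fillers of utility $\eps$} means to add $n$ items of each of the $2^p$ types, each with latent utility $\eps$.

\subsection{Proofs of Theorem~\ref{thm:informed} and Corollary~\ref{cor:iid}}\label{sec:pf-informed}

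\thminformed*

\begin{proof}
(a) Take the partition of Fact~\ref{fact:chains}. At most $R$ of its chains have top items. By~\eqref{eq:abel} and~\eqref{eq:cover}, some chain satisfies $\sum_k\Delta_kF_k^{\cC}\geq\OPT(v)/R$. Apply Lemma~\ref{lem:chain} to it. When $v=\mathbf 1$, this sum is the total utility $F_n^{\cC}$ of the top items of $\cC$. Lemma~\ref{lem:monotone} guarantees that total with a table that does not depend on the biases.

(b) Choose $R$ middle types and give each one item of utility $1$. Add fillers of utility $\eps=\min\{\gamma,1\}/n$, and let all biases be $\eps/3$. Then $\OPT(\mathbf 1)\geq R$. By Lemma~\ref{lem:collapse}, a response contains at most one non-filler. Its latent utility is therefore at most $1+n\eps\leq1+\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Let $K\geq4$ be an integer and $\eps=1/K$. Put $\kappa_T=K$ for middle types and $\kappa_T=1$ for the others, and let all biases be $\eps/3$. With probability $\eps/M$, a draw from $\mathcal D$ is uniform on $[1-\eps,1]$, and we call the item \emph{strong}. Otherwise it is uniform on $[\eps,2\eps]$.

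By the law of large numbers, the following holds with probability tending to $1$. Each middle type has $(1/M+o(1))n$ strong items, and the other types together have at most $(2^p\eps+o(1))n$. Then $\OPT(\mathbf 1)\geq(1-\eps-o(1))n$. By Lemma~\ref{lem:collapse}, every response to every table uses at most one middle type. Its latent utility is thus at most $(1/M+2^p\eps+2\eps+o(1))n$. Take $K$ large.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:oblivious} and Remark~\ref{rem:dcg}}\label{sec:pf-oblivious}

\thmoblivious*

\begin{proof}
In (a) and (c) we use the partition of Fact~\ref{fact:chains} and write $F=F_n$. We may assume $F>0$. Note that $F_k\leq\min\{kw_1,F\}$.

\medskip\noindent\textbf{Part (a).} Let $R=R_M$. By Lemma~\ref{lem:monotone} and~\eqref{eq:abel}, it suffices to find $h\leq n$ items in one chain such that, in whatever order $y_1,\dots,y_h$ they are listed,
\begin{equation}\label{eq:prefix}
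\sum_{j\leq\min\{k,h\}}w_{y_j}\geq F_k/R\qquad\text{for all }k\in[n].
\end{equation}
Call an item $i\leq n$ \emph{large} if $w_i\geq w_1/R$. Suppose that the large items of some chain have total utility at least $F/R$. Then they satisfy~\eqref{eq:prefix}: the left side is at least $kw_1/R$ for $k\leq h$, and at least $F/R$ for $k>h$.

Suppose that no chain has this property. Item $1$ is large, so $w_1<F/R$. Every item $i\leq n$ that is not large therefore has $w_i<F/R^2$. Let $q$ be the number of chains with a large item, so $1\leq q\leq M$. At most $n-q$ of the items $i\leq n$ are not large. Since $R\geq1$,
\[
F<\frac{qF}{R}+\frac{(n-q)F}{R^2}\leq\frac{MR+n-M}{R^2}\,F=F,
\]
a contradiction.

\medskip\noindent\textbf{Part (b).} Let $R=R_{M-1}$, and let $A_1,\dots,A_M$ be the middle types. Give each of $A_1,\dots,A_{M-1}$ one item of utility $1$, and give $A_M$ exactly $n-M+1$ items of utility $1/R$. These $n$ items have total utility $M-1+(n-M+1)/R=R$. Add fillers of utility $\eps=\min\{1/R,\gamma/n\}$, and let all biases be $\eps^2/3$. The two discounts are $\mathbf 1$ and $v'=(1,\eps,\dots,\eps)$. Lemma~\ref{lem:collapse} applies to both, with the same chain $\cC(L)$.

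If $A_M\in\cC(L)$, every ranked item has utility at most $1/R$. Under $v'$, a response then has latent utility at most $(1+n\eps)/R$. On the other hand $\OPT(v')\geq1$, because $M\geq2$.

If $A_M\notin\cC(L)$, at most one non-filler is ranked. Under $\mathbf 1$, a response then has latent utility at most $1+n\eps$, while $\OPT(\mathbf 1)=R$. In both cases the claim follows from $n\eps\leq\gamma$.

\medskip\noindent\textbf{Part (c).} Let $R=\max\{M,R_{M-1}\}$. By Lemma~\ref{lem:chain}, it suffices to find a chain with $F_k^{\cC}\geq F_k/R$ for all $k$. Suppose that each chain fails at some $k$. For the chain containing $T_1$, this gives $w_1<F/R$. Consider a chain with $n_{\cC}\geq1$ top items that fails at $k$. Its top items have total utility
\[
F_n^{\cC}\leq\max\Big\{1,\frac{n_{\cC}}{k}\Big\}F_k^{\cC}
<\frac{\max\{F,\,n_{\cC}w_1\}}{R}
\leq\frac{F}{R^2}\max\{R,n_{\cC}\}.
\]
Summing over the chains that have top items gives $R^2<\sum_{\cC}\max\{R,n_{\cC}\}$.

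If all $n_{\cC}\leq R$, the sum is at most $MR\leq R^2$. Otherwise, let $q\leq M-1$ be the number of chains with $1\leq n_{\cC}\leq R$. The remaining chains have at most $n-q$ top items in total. So the sum is at most
\[
qR+n-q\leq(M-1)R+n-(M-1)\leq R^2,
\]
where the last step uses $R\geq R_{M-1}$. Both cases are contradictions.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:dcg}]
Take one item of type $\{1\}$ and utility $1$, and $n$ items of type $\{2\}$ and utility $1/\sqrt n$. Add fillers of utility $1/n$, and let both biases be $1/(3n^2)$. Both discounts have $v_1=1$ and $v_n\geq1/n$, so Lemma~\ref{lem:collapse} applies. If $\{1\}\notin\cC(L)$, a response under the Zipfian discount has latent utility at most $(1+\ln n)/\sqrt n$, while the optimum is at least $1$. Otherwise $\{2\}\notin\cC(L)$. A response under DCG then has latent utility at most $2$, while the optimum is at least $\sqrt n/\log_2(n+1)$.
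\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:pf-fixed}

\thmfixed*

We use the following identity, valid for $d\leq t\leq p$. Each of the three ratios equals $t!\,(p+d-t)!/(d!\,p!)$.
\begin{equation}\label{eq:binom}
\binom{t}{d}\Big/\binom{p}{t-d}
=\binom{p-t+d}{d}\Big/\binom{p}{t}
=\binom{p+d}{d}\Big/\binom{p+d}{t}.
\end{equation}
The common value is at least $f(d)$, with equality for $t=\lfloor(p+d)/2\rfloor$.

\begin{proof}[Proof of part (a)]
Assume $\OPT(v)>0$, and fix $d$ with $\beta^d\geq\Phi$ and $f(d)\geq\Phi$.

\medskip\noindent\textbf{Step 1: separating the scales.} The numbers $a_j\coloneqq v_jw_j$, $j\in[n]$, are nonincreasing and sum to $\OPT(v)$. For each integer $h$, the set $\{j:2^{-h-1}<a_j\leq2^{-h}\}$ is an interval. For some residue of $h$ modulo $Q$, these intervals carry at least $\OPT(v)/Q$ of the sum. Let $I_1,I_2,\dots$ be the nonempty intervals with that residue, from left to right. We use $I_r$ both as a set of items and as a set of positions.

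Put $e_r\coloneqq\max I_r$ and $\alpha_r\coloneqq v_{e_r}w_{e_r}>0$. Then $a_j\leq2\alpha_r$ on $I_r$, and $\alpha_{r+1}\leq2^{1-Q}\alpha_r$. Therefore
\begin{equation}\label{eq:scales}
\sum_r|I_r|\,\alpha_r\geq\frac{\OPT(v)}{2Q},
\qquad
p\sum_{r'>r}\alpha_{r'}\leq p\,2^{2-Q}\alpha_r\leq\frac{\beta^p\alpha_r}{4}.
\end{equation}

\noindent\textbf{Step 2: choosing the prices.} We claim that for each $r$ there is a set $S_r\subseteq[p]$ such that
\[
A_r\coloneqq\{i\in I_r: S_r\subseteq T_i,\ |T_i\setminus S_r|\leq d\}
\quad\text{has size at least}\quad\frac{f(d)\,|I_r|}{p+1}.
\]
Indeed, for some $t$, at least $|I_r|/(p+1)$ items of $I_r$ have a type of size $t$. If $t<d$, take $S_r=\emptyset$. Otherwise, by~\eqref{eq:binom}, a uniformly random set of size $t-d$ lies in any given type of size $t$ with probability at least $f(d)$. The claim follows by averaging.

Set $\mu_{e_r,s}\coloneqq\alpha_r$ for $s\in S_r$, and let all other prices be $0$. By Lemma~\ref{lem:prices}, it suffices to bound the latent utility of an arbitrary maximizer $x$ of
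\[
P_\mu(x)=\cW(x,v,\hw)+\sum_r\alpha_r\sum_{j\leq e_r}|T_{x_j}\cap S_r| .
\]

\noindent\textbf{Step 3: the contribution of one scale.} Fix $r$.

\emph{Case A: every item of $A_r$ has a position in $x$ with discount at least $v_{e_r}/2$.} Each of these items has latent utility at least $w_{e_r}$. Together they contribute at least $|A_r|\alpha_r/2$ to $\cW(x,v,w)$.

\emph{Case B: some $i\in A_r$ has a position $j'$ with $v_{j'}<v_{e_r}/2$.} Then $e_r<j'\leq n+1$. Take any position $j\in I_r$. Let $z=x_j$ and $\theta=v_j-v_{j'}$, so that $v_{e_r}/2\leq\theta\leq v_j$. Exchanging $i$ and $z$ cannot increase $P_\mu$, so
\[
\theta(\hw_i-\hw_z)+\sum_{r':\,j\leq e_{r'}<j'}\alpha_{r'}\big(|T_i\cap S_{r'}|-|T_z\cap S_{r'}|\big)\leq0 .
\]
The sum has no term with $r'<r$. Its term with $r'=r$ equals $\alpha_r|S_r\setminus T_z|$. By~\eqref{eq:scales}, the later terms add up to at least $-\beta^p\alpha_r/4\geq-b(T_i)\alpha_r/4$. Also $\theta\hw_i\geq b(T_i)\alpha_r/2$. It follows that
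\[
v_j\hw_z\geq\theta\hw_z\geq\alpha_r\Big(\frac{b(T_i)}{4}+|S_r\setminus T_z|\Big).
\]
If $S_r\not\subseteq T_z$, then $v_jw_z\geq v_j\hw_z\geq\alpha_r$. If $S_r\subseteq T_z$, then $b(T_z)\leq b(S_r)\leq\beta^{-d}b(T_i)$, and so $v_jw_z\geq\beta^d\alpha_r/4$. The positions in $I_r$ thus contribute at least $|I_r|\beta^d\alpha_r/4$ to $\cW(x,v,w)$.

\medskip\noindent\textbf{Step 4: summing the scales.} In either case, scale $r$ accounts for at least $|I_r|\alpha_r\Phi/(4(p+1))$. Each term $v_jw_{x_j}$ is counted at most twice, once through its item and once through its position. By~\eqref{eq:scales},
\[
\cW(x,v,w)\geq\frac12\cdot\frac{\Phi}{4(p+1)}\cdot\frac{\OPT(v)}{2Q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Let $d$ be the largest integer in $\{0,\dots,p\}$ with $f(d)\leq\beta^d$. It exists because $f(0)\leq1$, and $d<p$ because $f(p)=1$. By the choice of $d$,
\[
f(d)=\min\{\beta^d,f(d)\}\leq\Phi,\qquad\beta^{d+1}=\min\{\beta^{d+1},f(d+1)\}\leq\Phi .
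\]
Put $\eps\coloneqq(d+3)\beta^{d+1}\leq(p+2)\Phi$. If $\eps\geq1$, the claimed bound holds for every instance. So assume $\eps<1$.

Let $t=\lfloor(p+d)/2\rfloor\geq d$ and $n=\binom pt$. Give each type of size $t$ one \emph{strong} item of utility $1$, and add fillers of utility $\eps$. Then $\OPT(\mathbf 1)=n$.

Let $x$ be a response to some table. We claim that if $x$ contains strong items, then their types have at least $t-d$ elements in common. Suppose not. Start with one of these types, and repeatedly add another that shrinks the intersection. This yields $q\leq d+2$ strong items, at positions $j_1<\dots<j_q$, whose types have at most $t-d-1$ common elements.

For $u\in[q]$, let $B_u$ be the set of $s\in[p]$ that lie in at least $u$ of these $q$ types. Replace the item at $j_u$ by an unranked filler of type $B_u$. There are enough fillers, because at most $n-q$ are ranked. Each group has as many members in these $q$ positions as before, and they now occupy the earliest ones. So no count $N_{ks}$ decreases.

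The removed items had total observed utility $q\beta^t\leq(d+2)\beta^t$. The filler of type $B_q$ alone has observed utility at least $\eps\beta^{t-d-1}=(d+3)\beta^t$. This contradicts the optimality of $x$ and proves the claim.

By the claim and~\eqref{eq:binom}, $x$ contains at most $\binom{p-t+d}{d}=f(d)\,n$ strong items. Its latent utility is at most $(f(d)+\eps)n\leq(p+3)\Phi n$.
\end{proof}

\begin{proof}[Proof of part (c)]
For fixed $\beta$ we have $Q=O(p)$, so it remains to estimate $\Phi$. Let
\[
g(u)\coloneqq(1+u)\ln\frac{1+u}{2}-u\ln u,\qquad u\in[0,1],
\]
with $0\ln0=0$. Stirling's formula gives $\ln f(d)=p\,g(d/p)+O(\log p)$, uniformly in $d$. Since $g'(u)=\ln\frac{1+u}{2u}>0$ on $(0,1)$, the function $g$ increases from $-\ln2$ to $0$. The function $u\ln\beta$ decreases from $0$ to $\ln\beta$. So the two cross at a unique $\delta\in(0,1)$, and their minimum is largest there. The equation $g(\delta)=\delta\ln\beta$ is the one in the statement. Both functions are Lipschitz near $\delta$, so rounding $\delta p$ to an integer changes the exponent by $O(1)$. Hence $\ln\Phi=p\,\delta\ln\beta+O(\log p)$.
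\end{proof}

\end{document}
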